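# Ellipsoids at the Weighted Center from a Single Estimate, with an Application to Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of Freund's theorem on the w-center of a polyhedral system. Suppose the system has at least two inequalities, with positive weights summing to one, and that its w-center exists. The theorem places the polyhedron between two ellipsoids centered there whose ratio is $\bar w/(1-\bar w)$, where $\bar w$ is the least weight. Our proof estimates only the inner radius, by keeping one term of a sum of squares. The outer radius follows because the squared distance from the center to a feasible point is an average of the relative changes in the slacks.

The same estimate is then applied to Freund's two projective algorithms for linear programming. We keep his assumptions, which include a strictly feasible starting point, a known objective bound, and a nonempty bounded optimal set. For rational data of size $L$, including the starting point and bound, we recover his $O(L/\bar w)$ iteration bound without any theory of projectively transformed polyhedra.

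## I. Introduction

Freund [5] bases a weighted version of Karmarkar's method [9] on one geometric theorem, his Theorem 2.1. Section II proves that theorem with its exact constants, for arbitrary positive weights and arbitrary equality constraints, and can be read on its own. Sections III and IV derive his iteration bound for linear programming.

### Ellipsoids at the W-Center

Freund's theorem extends the equal-weight result of Sonnevend [13]. The proof in [5] obtains the inner ellipsoid by solving an auxiliary program for each constraint through its Karush-Kuhn-Tucker conditions. It obtains the outer ellipsoid from the extreme points of a simplex containing the slack vectors.

The shortest earlier arguments we know are written for equal weights and estimate the two radii separately. The inner radius comes from the Cauchy-Schwarz inequality on all coordinates but one. The outer radius comes from comparing the Euclidean norm of the slack vector with its sum. See Boyd and Vandenberghe [3, Section 8.5.3] for the second step, and Zhang and Xia [15] for both steps in the setting of quadratic constraints. Gouveia, Parrilo and Thomas [8, Section 2.2] prove the outer inclusion in conic form. They get the inner one from a duality lemma for circular cones, or alternatively from a second direct estimate.

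The proof below uses the least weight in one estimate, which serves both inclusions. It needs no auxiliary program, extreme points, cone duality or Cauchy-Schwarz inequality, and unequal weights add no work.

Its ingredients are known. The estimate is a weighted form of the Laguerre-Samuelson inequality [12]. We prove it by the shift used for Cantelli's inequality, a device that also appears in [8, Remark 2.6]. The averaging step is essentially the variance bound of Bhatia and Davis [2]. Lee and Sidford [10, Lemma 26] have already passed from an inner to an outer ellipsoid for a weighted barrier, taking the inner estimate as a hypothesis. These last three works are the closest to ours, and we claim only the combination. The saving over [5] is substantial. The saving over the best earlier arguments, which are themselves short, is modest.

### The Linear Programming Algorithms

The analysis of the algorithms in [5] passes through polarity, the transformed polyhedron, both ellipsoids, and a comparison of two objective bounds. We replace these by the estimate above and an identity expressing the optimality gap as a combination of the slacks.

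This follows the homogeneous view of Karmarkar's method in de Ghellinck and Vial [4] and Gonzaga [7]. Goffin and Vial [6] also treat weighted potentials. The bound update is due to Todd and Burrell [14], and the estimate of the logarithms is the usual one for self-concordant barriers [11]. Our decrease constant is $.295$, against $.267$ in [5]. Better constants are known for equal weights with other steplengths; see Anstreicher [1].

### Notation

Let
$$X=\{x\in R^n \mid Ax\le b,\ Mx=g\},$$
where $A$ has $m\ge2$ rows, and let $\operatorname{int}X$ be the set of $x\in X$ with $Ax<b$. The vector of ones is $e$. The weights satisfy $w>0$ and $e^Tw=1$. We put
$$\bar w=\min_i w_i,\qquad \kappa=\frac{\bar w}{1-\bar w},\qquad\text{so that}\qquad \bar w(1+\kappa)=\kappa .$$
For $\bar x\in\operatorname{int}X$ we write $\bar s=b-A\bar x$. The diagonal matrices formed from $\bar s$ and $w$ are $\bar S$ and $W$. On $R^m$ we use $\langle u,v\rangle=\sum_i w_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$.

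## II. Inner and Outer Ellipsoids at the W-Center

A point $\bar x$ is a *w-center* of $X$ if it maximizes $\sum_i w_i\ln(b_i-A_ix)$ over $\operatorname{int}X$.

**Theorem 2.1** (Freund [5, Theorem 2.1]). *Let $\bar x$ be a w-center of $X$, and define*
$$N(x)=(x-\bar x)^TA^T\bar S^{-1}W\bar S^{-1}A(x-\bar x),$$
$$E_{IN}=\{x\mid Mx=g,\ N(x)\le\kappa\},\qquad E_{OUT}=\{x\mid Mx=g,\ N(x)\le 1/\kappa\}.$$
*Then $E_{IN}\subset X\subset E_{OUT}$.*

**Remark 2.1.** The definitions give $E_{IN}-\bar x=\kappa(E_{OUT}-\bar x)$, and $\kappa=1/(m-1)$ for equal weights. No rank or boundedness assumption is made.

The estimate behind both inclusions is the following.

**Proposition 2.1.** *If $w^Tr=0$, then $\kappa r_j^2\le\|r\|^2$ for every $j$.*

*Proof.* Expand the sum below to get the first equality, and keep only its $j$th term to get the inequality:
$$\|r\|^2+\kappa^2r_j^2=\sum_i w_i(r_i+\kappa r_j)^2\ \ge\ \bar w(1+\kappa)^2r_j^2=\kappa r_j^2+\kappa^2r_j^2 .\qquad\blacksquare$$

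*Proof of Theorem 2.1.* Let $Mx=g$, and define $r$ by $b_i-A_ix=\bar s_i(1+r_i)$. Then $N=N(x)$ equals $\|r\|^2$, and $x\in X$ exactly when $r\ge-e$. On the line $\bar x+t(x-\bar x)$, the barrier is a constant plus $\sum_i w_i\ln(1+tr_i)$. Its derivative vanishes at the maximizer $t=0$, so $w^Tr=0$ and Proposition 2.1 applies.

If $N\le\kappa$, then $r_j^2\le1$ for every $j$, so $x\in X$.

If $x\in X$, the numbers $w_i(1+r_i)$ are nonnegative and sum to one, and
$$N=\sum_i w_i(1+r_i)\,r_i .$$
Thus $N$ is an average of the $r_i$, and $0\le N\le r_j$ for some $j$. Hence $\kappa N^2\le\kappa r_j^2\le N$, which gives $N\le1/\kappa$. ∎

**Remark 2.2.** Neither radius can be improved, for any $w$. The simplex $\{x\in R^m\mid x\ge0,\ w^Tx=1\}$ has w-center $e$. Let $w_j=\bar w$, and let $e_j$ be the $j$th unit vector. The vertex $e_j/\bar w$ has $N=1/\kappa$, and the boundary point $(e-e_j)/(1-\bar w)$ has $N=\kappa$.

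## III. One Step on the Weighted Potential Function

Consider the problem
$$LP:\qquad \text{maximize } c^Tx\quad\text{subject to } x\in X,$$
with optimal value $U^*$. In this section and the next we assume, as in [5, (6.1)]:

- (3.1a) $A$ has full column rank and $M$ has full row rank.
- (3.1b) The last inequality is $0^Tx\le1$. Such a row can always be appended.
- (3.1c) The set of optimal solutions is nonempty and bounded.

For $x\in\operatorname{int}X$ and $U>c^Tx$, the potential function is
$$F_U(x)=\ln(U-c^Tx)-\sum_i w_i\ln(b_i-A_ix).$$

Fix any $\bar x\in\operatorname{int}X$, not necessarily a w-center, and put
$$u(x)=\bar S^{-1}(b-Ax),\qquad y=A^T\bar S^{-1}w,\qquad B=ey^T-\bar S^{-1}A .$$
These definitions give
$$w^TB=0,\qquad u(\bar x+d)=(1-y^Td)\,e+Bd. \tag{3.2}$$
By (3.1b), the last row of $B$ is $y^T$. So $Bd=0$ forces $y^Td=0$, then $Ad=0$, and then $d=0$. We may therefore define the symmetric matrices
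$$Q=B^TWB,\qquad G=Q^{-1}-Q^{-1}M^T(MQ^{-1}M^T)^{-1}MQ^{-1},$$
with $G=Q^{-1}$ if there are no equality constraints. They satisfy $MG=0$, and $GQd=d$ whenever $Md=0$. Finally, for a scalar $U$, put
$$\Delta=U-c^T\bar x,\qquad \tilde c=c-\Delta y,\qquad \rho=BG\tilde c,\qquad q(U)=\Delta e-\rho .$$
Note that $w^T\rho=0$.

**Theorem 3.1.** *Assume (3.1). Suppose that $U\ge U^*$, $\Delta>0$ and $\min_i q_i(U)\le0$. Then for $0\le\alpha<1$ the formulas*
$$d=\sqrt{\kappa}\,\frac{G\tilde c}{\sqrt{\tilde c^TG\tilde c}},\qquad x_\alpha=\bar x+\frac{\alpha d}{1+\alpha y^Td} \tag{3.3}$$
*define a point $x_\alpha\in\operatorname{int}X$ with $c^Tx_\alpha<U$, and*
$$F_U(x_\alpha)\le F_U(\bar x)-\kappa\,\bigl(2\alpha+\ln(1-\alpha)\bigr).$$
*For $\alpha=.42$ the decrease is at least $.295\,\kappa$.*

The proof uses the fact that $q(U)$ expresses the gap in terms of the slacks.

**Proposition 3.1.** *For every scalar $U$ we have $\|\rho\|^2=\tilde c^TG\tilde c$, and*
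$$U-c^Tx=\langle q(U),u(x)\rangle\qquad\text{whenever } Mx=g. \tag{3.4}$$

*Proof.* If $Md=0$, then $\langle\rho,Bd\rangle=\tilde c^TGQd=\tilde c^Td$. The choice $d=G\tilde c$ gives the first claim. The choice $d=x-\bar x$ gives, by (3.2),
$$\langle\Delta e-\rho,\ (1-y^Td)e+Bd\rangle=\Delta(1-y^Td)-\tilde c^Td=\Delta-c^Td=U-c^Tx.\qquad\blacksquare$$

*Proof of Theorem 3.1.* By hypothesis, $\rho_j\ge\Delta$ for some $j$. Proposition 2.1 then gives
$$\|\rho\|\ge\sqrt\kappa\,\Delta>0. \tag{3.5}$$
Hence $d$ is defined, and $Md=0$. The vector $r=Bd=\sqrt\kappa\,\rho/\|\rho\|$ satisfies $w^Tr=0$ and $\|r\|^2=\kappa$, so all $|r_i|\le1$ by Proposition 2.1. Since $y^Td=r_m$, the point $x_\alpha$ is defined. From (3.2) and (3.4),
$$u(x_\alpha)=\frac{e+\alpha r}{1+\alpha r_m},\qquad U-c^Tx_\alpha=\frac{\Delta-\alpha\sqrt\kappa\,\|\rho\|}{1+\alpha r_m}.$$

The first formula shows that $x_\alpha\in\operatorname{int}X$. Since $U\ge U^*$, the numerator in the second is nonnegative for all $\alpha\in[0,1)$. It is strictly decreasing in $\alpha$, so it is positive on that interval.

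The common denominator cancels in $F_U$, because the weights sum to one. This leaves
$$F_U(x_\alpha)-F_U(\bar x)=\ln\Bigl(1-\frac{\alpha\sqrt\kappa\,\|\rho\|}{\Delta}\Bigr)-\sum_i w_i\ln(1+\alpha r_i).$$
The first term is at most $-\alpha\kappa$, by (3.5) and $\ln(1-t)\le-t$. For the second, $w^Tr=0$ gives
$$-\sum_i w_i\ln(1+\alpha r_i)=\int_0^\alpha\sum_i\frac{w_ir_i^2\,t}{1+tr_i}\,dt\ \le\ \kappa\int_0^\alpha\frac{t\,dt}{1-t}=-\kappa\bigl(\alpha+\ln(1-\alpha)\bigr).$$
Adding the two bounds proves the inequality. Finally, $.84+\ln(.58)>.295$. ∎

## IV. The Iteration Bound for Linear Programming

The input is a point $x^0\in\operatorname{int}X$, a bound $U^0\ge U^*$ with $U^0>c^Tx^0$, and a tolerance $0<\varepsilon\le1$.

**Algorithm** (Freund [5, Algorithm 2]).

**Step 0.** Set $\bar x=x^0$ and $U=U^0$.

**Step 1.** (Test the gap) If $U-c^T\bar x\le\varepsilon$, stop. Otherwise form $y$, $B$ and $G$ at $\bar x$.

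**Step 2.** (Lower the bound) If $\min_i q_i(U)>0$, replace $U$ by a value $\beta\in[c^T\bar x,U]$ with $\min_i q_i(\beta)=0$. If now $U=c^T\bar x$, stop.

**Step 3.** (Move) Replace $\bar x$ by the point $x_\alpha$ of (3.3), computed with the current $U$ and $\alpha=.42$. Return to Step 1.

In the notation of [5], $B=-\bar S^{-1}\tilde A$, $Q=\tilde Q$, $G=\tilde G$ and $\min_i q_i(\beta)=-\theta^2(\beta)$, so the iterates are the same as there.

**Theorem 4.1.** *Assume (3.1) and the input conditions above. The algorithm is well-defined and maintains $\bar x\in\operatorname{int}X$ and $U\ge U^*$. Let $(x^k,U^k)$ be the pair after $k$ executions of Step 3. Let $C$ be the largest value of any slack on $K=\{x\in X\mid c^Tx\ge U^*-1\}$. Then $C$ is finite, and:*

*i)* $F_{U^k}(x^k)\le F_{U^0}(x^0)-.295\,\kappa k$.

*ii) The algorithm stops, with $U-c^T\bar x\le\varepsilon$, no later than the first integer $k\ge0$ satisfying*
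$$k\ \ge\ \frac{F_{U^0}(x^0)+\ln(2C/\varepsilon)}{.295\,\kappa}.$$

*Proof.* The function $\beta\mapsto\min_i q_i(\beta)$ is continuous. It is nonpositive at $\beta=c^T\bar x$, because $w^Tq(\beta)=\beta-c^T\bar x$. So the value required in Step 2 exists. For that value $q(\beta)\ge0$, and (3.4) gives $c^Tx\le\beta$ on $X$. Thus the bound remains valid, and a stop in Step 2 occurs only at an optimal point.

If the algorithm does not stop there, Theorem 3.1 applies in Step 3. Lowering $U$ only lowers $F_U(\bar x)$, so (i) follows.

The polyhedron $K$ has the same recession cone $\{d\mid Ad\le0,\ Md=0,\ c^Td\ge0\}$ as the optimal set. It is therefore bounded, and $C$ is finite.

Let $x^*$ be optimal and put $\Delta_k=U^k-c^Tx^k$. The feasible point $(x^k+\Delta_kx^*)/(1+\Delta_k)$ has objective value at least $U^*-\Delta_k/(1+\Delta_k)$, so it lies in $K$. The slacks of $x^*$ are nonnegative, so each slack of $x^k$ is at most $C(1+\Delta_k)$. With (i), this gives
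$$\frac{\Delta_k}{1+\Delta_k}\le C\exp F_{U^k}(x^k)\le C\exp\bigl(F_{U^0}(x^0)-.295\,\kappa k\bigr).$$
For $k$ as in (ii) the right side is at most $\varepsilon/2$, and hence $\Delta_k\le\varepsilon$. ∎

**Corollary 4.1.** *Suppose in addition that $A,b,M,g,c,x^0,U^0$ are rational, of total binary size $L$, and that $\ln(1/\varepsilon)=O(L)$. Then, in exact arithmetic, the algorithm stops after $O(L/\bar w)$ iterations. For equal weights this is $O(mL)$.*

*Proof.* The initial gap and slacks are positive rationals of size $O(L)$, so $F_{U^0}(x^0)=O(L)$. By Cramer's rule $U^*$ has size $O(L)$. Applying the rule again at the vertices of $K$ gives $\ln C=O(L)$. Now use (ii) and $\kappa\ge\bar w$. ∎

**Remark 4.1. Known optimal value.** If $U=U^*$, then (3.4) gives $\langle q(U),u(x^*)\rangle=0$. Since $u(x^*)\ge0$ and $u_m(x^*)=1$, some component of $q(U)$ is nonpositive. Step 2 then never changes $U$, and the method is Algorithm 1 of [5]. Theorem 4.1 and its corollary therefore cover both algorithms.

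**Remark 4.2. The form of the potential bound.** Lemma 6.1 of [5] compares the current potential with the potential of $x^0$ at the *current* bound, whereas (i) uses the initial bound. We do not prove that variant, and the iteration count does not need it. Its derivation in [5] rests on Proposition 6.3 there, which needs the further hypothesis $c^Tx\ge c^Tx^0$: when $c^Tx<c^Tx^0$, the difference $F_U(x)-F_U(x^0)$ increases as $U$ is lowered.
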